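# Limits of Allocation Rule Design in a Mobile Data Trading Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobile data trading market of Yu, Cheung and Huang, each user trades at his own posted price, and a matched buyer must bid at least what the seller asks. With infinitely many users, their allocation rule delivers the competitive payoffs. We ask how close any anonymous rule can come to these payoffs when there are $I$ users with i.i.d. private types. We assume a fixed positive fee, uniform probabilities of high demand, and lot sizes in a compact positive interval. We consider symmetric equilibria in which nobody orders more than his lot.

With price priority, the least total user loss over all ticks and rationing schemes is $(\Gamma_{\rm sep}+o(1))\sqrt I$, with $\Gamma_{\rm sep}$ in closed form. With finitely many lot sizes, the least loss over all rules is $(\Gamma+o(1))\sqrt I$, where $\Gamma>0$ is the value of an explicit program governed by subset sums. For lots uniform on $\{1,\dots,n\}$ GB, the loss of the best price-priority rule can be reduced asymptotically by the factor $1+n(n+1)/2$, and by no more. If lot sizes have a density bounded above and below near their maximum, a rule with two prices and a quantity cap loses only $O(\log I)$.

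## 1 Introduction

### 1.1 Background and Motivation

A data trading market (DTM) lets the subscribers of a mobile operator buy and sell monthly quota. Yu, Cheung and Huang [1] model it as a first-price double auction. The platform serves the highest bids and lowest asks first, shares equally among tied orders, and keeps the gap between matched prices. In their equilibrium, all traders post one price and every order is filled. The resulting user payoffs drive their analysis of subscriptions and fees.

That equilibrium relies on supply being exactly equal to demand. With $I$ privately informed users, the two differ by a random amount of order $\sqrt I$. Some orders must then go unfilled, and users may pay a premium to avoid rationing. The operator can respond by changing the tick, the sharing scheme, or the matching procedure. We study three questions:

- How much can be achieved while keeping price priority?
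- How much can be achieved by any allocation rule, if users still trade at their posted prices?
- How does the answer depend on the heterogeneity of the users' lots?

### 1.2 Contributions

We measure a rule by the shortfall of the users' total equilibrium payoff from the prediction of [1]. Under the assumptions stated in the abstract and detailed in Section 2, our results are as follows.

- *Limit of price priority.* No tick or rationing scheme improves on a single well-chosen price at order $\sqrt I$ (Theorem 1).
- *Tight lower bound for all anonymous rules.* With finitely many lot sizes, a loss of order $\sqrt I$ is unavoidable. We find the optimal constant and construct rules, with exact equilibria, that approach it (Theorem 2).
- *Value of heterogeneous lots.* For lots uniform on $\{1,\dots,n\}$, the best asymptotic improvement over price priority is exactly the factor $1+n(n+1)/2$ (Corollary 1). Under a density condition on the lots, the loss drops to $O(\log I)$ (Theorem 3).

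### 1.3 Related Literature

Work on DTMs has studied bidding and matching [2], rollover [3], and operator selection [1]. To our knowledge, the best allocation rule for a finite first-price market with private types has not been determined.

The known rates for double auctions concern other payment rules. With unit traders, the $k$-double auction has relative inefficiency $O(I^{-2})$ [4], and McAfee's mechanism forgoes at most one trade [5]. MUDA [6] handles multi-unit traders. Chen and Peng [7] prove a tight square-root volume loss for uniform-price mechanisms with private quantities. Their bound concerns worst-case profiles under an ex post incentive requirement, whereas ours concerns Bayesian payoffs and includes the constant. Large one-sided first-price auctions are studied in [8], [9].

The closest work on allocation rules is by Zhao et al. [10] and Niu and Parsons [11]. They increase the volume of a given order book by pairing high bids with high asks, and [11] tests this idea against simulated bidders. Our constructions use such pairings, but our bounds account for the users' equilibrium response.

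We also use the envelope argument of Myerson and Satterthwaite [12], and menus of prices and service rates as in Wilson [13]. Deb and Pai [14] showed, for one-sided auctions, that an anonymous rule can discriminate through the bids it receives. Here order size plays that role.

Section 2 gives the model. Sections 3–5 present the three theorems, Section 6 compares their constants, and Section 7 concludes. The proofs are in the appendices.

## 2 System Model

### 2.1 Users

We consider the trading stage of [1]. The overage fee is normalized to $1$, and the operation fee $\theta\in(0,1)$ is fixed. A user with quota $Q$ has high demand $d_h$ with probability $p$, and low demand $d_l$ otherwise. His *buying lot* is $b=d_h-Q$ and his *selling lot* is $s=Q-d_l$.

The types $(p,b,s)$ of the $I$ users are private and i.i.d., and their law does not depend on $I$. As in the closed-form analysis of [1], $p$ is uniform on $[0,1]$ and independent of $(b,s)$. Lots lie in $[q_{\min},q_{\max}]\subset(0,\infty)$. We write $B=\mathbb E b$ and $S=\mathbb E s$.

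An *order* consists of a role, a price $y\in[0,1]$ and a quantity $q\ge0$. It is *null* if $q=0$. If $r\le q$ units are executed, the payoff of [1], measured relative to not trading, is

$$
\begin{cases}p\min\{r,b\}-yr&\text{for a buyer},\\ (1-p)\min\{r,s\}-(1+\theta-y)r&\text{for a seller}.\end{cases}\tag{1}
$$

The substitution $p\mapsto1-p$, $y\mapsto1+\theta-y$ exchanges the two roles.

### 2.2 Trading Platform

**Definition 1.** An *allocation rule* is a measurable, possibly randomized map from order profiles to executed quantities, with two properties.

- *Anonymity:* permuting the orders permutes the law of the outcome.
- *Crossing:* the units bought can be paired with the units sold so that each buying price is at least the paired selling price.

The rule is *separating* if every executed buying price is at least every executed selling price.

Every price-priority rule, including that of [1], is separating. A rule may depend on $I$ and on the type distribution. It may also ignore some orders, so every price tick is covered.

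Let $M$ be the traded volume and $G\ge0$ the operator's income from price gaps. Crossing holds exactly when the total volumes agree and, for every $y$, the volume bought at prices above $y$ is at least the volume sold at prices above $y$. This follows by sorting both sides; see also [11]. The integral of this difference over $y$ equals $G$.

**Definition 2.** An *equilibrium* is a symmetric, possibly mixed Bayes–Nash equilibrium in which buyers order at most $b$ and sellers at most $s$. Deviations to arbitrary quantities are allowed.

### 2.3 Competitive Benchmark

The common price in [1] and the volume per user are

$$
\pi=\frac{B+S\theta}{B+S},\qquad V=B(1-\pi)=S(\pi-\theta)=\frac{(1-\theta)BS}{B+S}.
$$

At this price, a user's net purchase and payoff are

$$
x^*=b\mathbf 1\{p\ge\pi\}-s\mathbf 1\{p\le\pi-\theta\},\qquad U^*=b(p-\pi)^++s(\pi-\theta-p)^+.
$$

We have $\mathbb EU^*=(1-\theta)V/2$, $\mathbb Ex^*=0$, and

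$$
\sigma^2\triangleq\operatorname{Var}x^*=(1-\pi)\,\mathbb Eb^2+(\pi-\theta)\,\mathbb Es^2 .
$$

Given an equilibrium, let $U(p,b,s)$ be the supremum of a user's expected payoff over all orders. The *user loss* is

$$
\Lambda=I\,(\mathbb EU^*-\mathbb EU).
$$

It counts both missed gains from trade and price gaps paid to the operator. Let $\Lambda^*(I)$ be its infimum over all rules and their equilibria. Let $\Lambda_{\rm sep}(I)$ be the same infimum over separating rules.

### 2.4 Outline of Analysis

The function $U$ is nonnegative and convex in $p$, with slopes in $[-s,b]$. Put $x=\partial_pU$ and $U_0(b,s)=\min_pU(p,b,s)$. Both lower bounds start from the following lemma.

**Lemma 1.** *In every equilibrium, $x$ is the expected net purchase of almost every type, and*

$$
\Lambda\ \ge\ \mathbb EG+I\,\mathbb E\big[\operatorname{dist}(p,\{\pi-\theta,\pi\})\,|x-x^*|\big],\tag{2}
$$

$$
2\Lambda=(1-\theta)(IV-\mathbb EM)+\mathbb EG-I\,\mathbb EU_0.\tag{3}
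$$

*Along any sequence of equilibria with $\Lambda=o(I)$, both $\mathbb E|x-x^*|$ and $\mathbb E\sup_p|U-U^*|$ tend to zero.*

Define demand and supply at price $y$ by

$$
X(y)=\sum_ib_i\mathbf 1\{p_i\ge y\},\qquad Y(y)=\sum_is_i\mathbf 1\{p_i\le y-\theta\}.
$$

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Suppose that $y_1,y_2\to\pi$, and put $\Delta=X(y_1)-Y(y_2)$. Uniformly over 1-Lipschitz functions $f$,

$$
\mathbb Ef(\Delta)=\mathbb Ef\big(\sigma\sqrt I\,Z+\mathbb E\Delta\big)+o(\sqrt I).\tag{4}
$$

Indeed, $\Delta-\mathbb E\Delta$ differs from $\sum_ix_i^*$ by $o(\sqrt I)$ in $L^2$, and the central limit theorem holds in the 1-Wasserstein distance.

Our constructions close the market on rare order profiles. The next lemma does this without disturbing incentives.

**Lemma 2.** *Let $o_1,\dots,o_I$, $I\ge2$, be i.i.d. orders from a menu. Let $\mathcal E$ be a permutation-invariant set of profiles with $\Pr\{(o,o_2,\dots,o_I)\notin\mathcal E\}\le I^{-3}$ for every $o$ in the menu. Then there is an anonymous randomized event $\mathcal O\subseteq\mathcal E$ whose probability is the same number $\omega\ge1-2I^{-2}$, whichever menu order a given user submits.*

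The proofs of both lemmas are in Appendix A.

## 3 Rules with Price Priority

We first find the best performance among separating rules. Let

$$
\Gamma_{\rm sep}\triangleq\frac{(1-\theta)\sigma}{2}\,\varphi\Big(\Phi^{-1}\Big(\frac B{B+S}\Big)\Big).
$$

**Theorem 1.** *In the model of Section 2, $\Lambda_{\rm sep}(I)=(\Gamma_{\rm sep}+o(1))\sqrt I$. The constant is attained by admitting a single price and sharing equally.*

The proof is in Appendix B. The idea is that raising bids above asks widens the range in which the market can clear, and so allows more trade. At order $\sqrt I$, however, the users pay at least the whole benefit back to the operator as price gaps.

## 4 General Rules with Finitely Many Lot Sizes

In this section, $b$ takes finitely many values $b_k$ and $s$ takes finitely many values $s_j$, each with positive probability. The *volume shares* of these classes are

$$
\gamma_k=\frac{b_k\Pr\{b=b_k\}}B,\qquad\gamma'_j=\frac{s_j\Pr\{s=s_j\}}S.
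$$

### 4.1 Problem Formulation: Price Ladders

A general rule may offer different terms to different lot sizes. We record these terms on a price range rescaled to $[0,1]$.

**Definition 3.** A *ladder* assigns a level $h_k\in[0,1]$ to each buying class and a level $\ell_j\in[0,1]$ to each selling class, such that

$$
\sum_{k:h_k>z}\gamma_k\;>\sum_{j:\ell_j>z}\gamma'_j\qquad\text{for all }z\in[0,1).\tag{5}
$$

For example, $h\equiv1$, $\ell\equiv0$ is a ladder. For any ladder, put

$$
\bar h=\sum_k\gamma_kh_k,\qquad\bar\ell=\sum_j\gamma'_j\ell_j,\qquad u=B\bar h,\qquad v=S(1-\bar\ell).
$$

Let $\delta$ be the smallest positive value of a subset sum of $(\gamma_k)$ minus a subset sum of $(\gamma'_j)$. Integrating (5) gives $\bar h-\bar\ell\ge\delta$. Hence the function

$$
F(\lambda)=\lambda(u+v)-\mathbb E|Z+\lambda(u-v)|\tag{6}
$$

has slope at least $2\min\{u,v\}\ge2\delta\min\{B,S\}$. Since $F(0)<0$, it has a unique positive root $\lambda(h,\ell)$. Define

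$$
\Gamma\triangleq\frac{V\sigma}2\inf_{\text{ladders}}(\bar h-\bar\ell)\,\lambda(h,\ell).\tag{7}
$$

### 4.2 Analysis: Optimal Loss

**Theorem 2.** *In the model of Section 2 with finitely many lot sizes,*

$$
\Lambda^*(I)=(\Gamma+o(1))\sqrt I,\qquad\text{and}\qquad\Gamma\ge\frac{V\sigma\varphi(0)\,\delta}{B+S}>0.
$$

The lower bound is proved in Appendix C, and the matching rules are constructed in Appendix D.

The two factors in (7) have separate meanings. The price range must have width about $\lambda\sigma/\sqrt I$ to absorb the random imbalance. The factor $\bar h-\bar\ell$ measures how much of this width the average trader pays for. A rule can make the second factor small by splitting the market, by lot size, into nearly balanced parts that trade at different prices.

The strict inequality in (5) keeps $\Gamma$ positive. A part with equal volume shares on both sides balances at $\pi$, so it has excess supply at any higher price.

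## 5 General Rules with Continuous Lot Sizes

When lots vary continuously, a quantity cap can single out an arbitrarily small class of users. This removes the obstruction in Theorem 2.

**Theorem 3.** *In the model of Section 2, let $\bar s$ be the maximum of the support of $s$. Suppose that, on some interval $[s_0,\bar s]$ with $s_0<\bar s$, the law of $s$ has a density bounded between two positive constants. Then $\Lambda^*(I)=O(\log I)$. The same holds with $b$ in place of $s$.*

The proof is in Appendix E. Almost all traders use one price, subject to a cap on sales. The few sellers above the cap may sell their whole lot at a small discount. Their units supply discounted standby orders, which attract only nearly indifferent buyers, and these buyers absorb the imbalance. In the same market, every price-priority rule loses $\Omega(\sqrt I)$ by Theorem 1.

## 6 Performance Evaluation

We now solve (7) for lots of a whole number of gigabytes.

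**Corollary 1.** *Suppose there are finitely many lot sizes and $B=S$. Then $\Gamma_{\rm sep}/\Gamma\le1+1/\delta$. If $b$ and $s$ are each uniform on $\{1,\dots,n\}$, equality holds, and*

$$
\lim_{I\to\infty}\frac{\Lambda_{\rm sep}(I)}{\Lambda^*(I)}=1+\frac{n(n+1)}2 .
$$

The proof is in Appendix F. The table lists the resulting factors; its last entry follows from Theorems 1 and 3.

| Lots (GB), uniform on | $\{1\}$ | $\{1,2\}$ | $\{1,2,3\}$ | $\{1,\dots,5\}$ | $\{1,\dots,10\}$ | $[1,10]$ |
|---|---|---|---|---|---|---|
| $\lim\Lambda_{\rm sep}/\Lambda^*$ | 2 | 4 | 7 | 16 | 56 | $\infty$ |

With identical lots, redesign can asymptotically halve the loss of the best price-priority rule, and can do no more. Any further gain comes from heterogeneous lots.

## 7 Conclusion

We determined how far the allocation rule of [1] can be improved in a large finite market with private types. Price priority does no better than a single price at leading order. With finitely many lot sizes, other anonymous rules can improve the constant but not the order $\sqrt I$. Under a density condition on the lots, a logarithmic loss is attainable.

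The lower bounds do not cover asymmetric equilibria or equilibria with orders larger than lots. The constructions use the type distribution and freely chosen prices, and they guarantee one good equilibrium rather than uniqueness. We do not know whether the logarithm in Theorem 3 is necessary.

## Appendix A: Proofs of Lemmas 1 and 2

Call an order *active* if its expected execution is positive. Equilibrium payoffs are nonnegative. Hence, almost surely, an active buy order has $y\le p$ and an active sell order has $y\ge p+\theta$. We use this throughout.

**Proof of Lemma 1.** Fix $(b,s)$ and an optimal order, within the lots, for type $p$. Its expected payoff is affine in the demand probability, with slope equal to its expected net purchase. This affine function lies below $U$ and touches it at $p$. Its slope is therefore $x$ wherever $U$ is differentiable. In particular, $\mathbb EM=I\,\mathbb Ex^+=I\,\mathbb Ex^-$.

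Summing the payoffs (1) gives

$$
I\,\mathbb EU=I\,\mathbb E[px]-\theta\,\mathbb EM-\mathbb EG.\tag{8}
$$

Consequently,

$$
\Lambda=\mathbb EG+I\,\mathbb E\big[U^*-(p-\pi)x^+-(\pi-\theta-p)x^-\big].
$$

Since $-s\le x\le b$, the integrand is at least $\operatorname{dist}(p,\{\pi-\theta,\pi\})|x-x^*|$ on each of the three intervals cut out by $\pi-\theta$ and $\pi$. This proves (2).

Integration by parts and convexity give

$$
\int_0^1px\,dp=U(1,b,s)-\int_0^1U\,dp,\qquad U(1,b,s)=U_0+\int_0^1x^+dp.
$$

Substituting into (8) yields $2I\,\mathbb EU=(1-\theta)\mathbb EM-\mathbb EG+I\,\mathbb EU_0$, which is (3).

For every $c>0$, (2) gives $\mathbb E|x-x^*|\le\Lambda/(cI)+8cq_{\max}$. This proves the first limit. Next,

$$
U-U^*=U(\pi,b,s)+\int_\pi^p(x-x^*).
$$

The left side has mean $-\Lambda/I\le0$, and $U\ge0$. So $0\le\mathbb EU(\pi,b,s)\le\mathbb E|x-x^*|$, and $\mathbb E\sup_p|U-U^*|\le2\,\mathbb E|x-x^*|\to0$. ∎

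**Proof of Lemma 2.** Let $f(o)=\Pr\{\mathcal E^c\mid o_1=o\}$. For bounded $g$, define

$$
(\mathcal Tg)(o)=\mathbb E\Big[\mathbf 1_{\mathcal E^c}\sum_ig(o_i)\ \Big|\ o_1=o\Big].
$$

The operator $\mathcal T$ is positive, with norm at most $I^{-2}$ in the supremum norm. Thus $g=\sum_{t\ge0}\mathcal T^t(I^{-3}-f)$ satisfies $0\le g\le2I^{-3}$ and $g-\mathcal Tg=I^{-3}-f$.

Close the market outside $\mathcal E$. Inside $\mathcal E$, close it with probability $\sum_ig(o_i)\le1$. Given $o_1=o$, the probability of closing is

$$
f(o)+g(o)+(I-1)\mathbb Eg(o_2)-(\mathcal Tg)(o)=I^{-3}+(I-1)\mathbb Eg(o_2).
$$

This is independent of $o$ and at most $2I^{-2}$. Let $\mathcal O$ be the event that the market stays open. ∎

## Appendix B: Proof of Theorem 1

Let $\beta=B/(B+S)$ and $\varrho(t)=(1-\beta)t^++\beta t^-$. Then

$$
\min\{X,Y\}=(1-\beta)X+\beta Y-\varrho(X-Y).
$$

The function $t\mapsto\mathbb E\varrho(Z+t)=\varphi(t)+t(\Phi(t)-\beta)$ is minimized at $t=\Phi^{-1}(\beta)$. So (4) gives, for $y_1,y_2\to\pi$,

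$$
(1-\theta)\big(IV-\mathbb E\min\{X(y_1),Y(y_2)\}\big)\ge2\Gamma_{\rm sep}\sqrt I-IV(y_2-y_1)-o(\sqrt I).\tag{9}
$$

Equality holds, up to $o(\sqrt I)$, at

$$
y_1=y_2=y^*\triangleq\pi-\frac{\sigma\,\Phi^{-1}(\beta)}{(B+S)\sqrt I}.
$$

**Upper bound.** Admit only the price $y^*$, and ration the long side by equal sharing, which is the uniform rule of [15]. In either role, a user executes the minimum of his order and a cap determined by the other orders. It is therefore optimal to buy $b$ if $p\ge y^*$, to sell $s$ if $p\le y^*-\theta$, and to abstain otherwise. In this equilibrium $M=\min\{X(y^*),Y(y^*)\}$, $G=0$ and $U_0=0$. Now apply (3).

**Lower bound.** It suffices to consider a sequence of separating rules and equilibria with $\Lambda=O(\sqrt I)$. By Lemma 1, $\mathbb EM/I\to V$. Let $P$ be the highest executed selling price, or $0$ if there is no trade.

*Step 1: Few users post unfavorable prices.* Fix $c>0$. A user with an active buy order at a price of at least $\pi+c$ has $U\le U^*-cq_{\min}$. So does a user with an active sell order at a price of at most $\pi-c$. By Lemma 1, the probability that a given user submits such an order tends to zero.

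*Step 2: $P$ lies in a short interval.* Fix $\eta\in(0,V/4)$. Let $\mu_b$ and $\mu_s$ be the expected volumes bought and sold per user, viewed as measures on prices. Choose quantiles $y_1,y_2$ such that

$$
\mu_b([0,y_2))\le\eta\le\mu_b([0,y_2]),\qquad\mu_s((y_1,1])\le\eta\le\mu_s([y_1,1]).
$$

Put $\eta'=\eta/(2q_{\max})$. By Lemma 1, types with $p<\pi+\eta'$ contribute at most $\eta/2+o(1)$ to $\mu_b$. Hence, for large $I$, a user has $p\ge\pi+\eta'$ and submits a buy order priced at most $y_2$ with probability at least $\eta/(3q_{\max})$. By Chebyshev's inequality, there are $\Omega(I)$ such users with probability $1-O(1/I)$.

If $P>y_2$, none of these users trades. But by (2), the expected unfilled part of the lots of all users with $p\ge\pi+\eta'$ is at most $\Lambda/\eta'$. Markov's inequality gives $\Pr\{P>y_2\}=O(I^{-1/2})$. The symmetric argument bounds $\Pr\{P<y_1\}$.

Thus the event $\mathcal G=\{y_1\le P\le y_2\}$ has probability $1-O(I^{-1/2})$, and in particular $y_1\le y_2$. Step 1 gives $\limsup y_2\le\pi\le\liminf y_1$, so both quantiles tend to $\pi$.

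Apart from an expected volume of at most $2\eta I$, every paired unit has a gap of at least $y_2-y_1$. Therefore

$$
\mathbb EG\ge(y_2-y_1)(\mathbb EM-2\eta I).\tag{10}
$$

Since $\mathbb EG\le\Lambda$, we get $y_2-y_1\le C/\sqrt I$ for large $I$, with $C$ independent of $\eta$.

*Step 3: The complement of $\mathcal G$ is negligible.* If a random variable $R$ has mean $o(I)$ and variance $O(I)$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[|R|\mathbf 1_{\mathcal G^c}]\le o(I)\,O(I^{-1/2})+O(I^{1/4})=o(\sqrt I).\tag{11}
$$

On $\mathcal G$ we have $M\le\min\{X(y_1),Y(y_2)\}$. Almost surely $M\le\max\{X(\pi),Y(\pi)\}$, as one sees by comparing $P$ with $\pi$. Apply (11) to each of these four sums minus $IV$. This gives

$$
\mathbb EM\le\mathbb E\min\{X(y_1),Y(y_2)\}+o(\sqrt I).\tag{12}
$$

Now let $J=[\pi-2\theta/3,\pi-\theta/3]$. A user with $p\in J$ trades only if $|P-\pi|\ge\theta/3$, which for large $I$ implies $\mathcal G^c$. In that case $M$ is at most the total quantity $R$ of the orders in Step 1 with $c=\theta/3$. This total has mean $o(I)$ and variance $O(I)$. Each traded unit yields a payoff of at most $1$, so $U_0\le U\le|x|$. By (11),

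$$
I\,\mathbb EU_0\le\frac3\theta\,I\,\mathbb E\big[|x|\mathbf 1\{p\in J\}\big]=o(\sqrt I).\tag{13}
$$

*Step 4: Conclusion.* Substituting (9), (10), (12) and (13) into (3) gives

$$
2\Lambda\ge2\Gamma_{\rm sep}\sqrt I-(y_2-y_1)(IV-\mathbb EM+2\eta I)-o(\sqrt I)\ge\big(2\Gamma_{\rm sep}-2\eta C-o(1)\big)\sqrt I.
$$

Let $I\to\infty$ and then $\eta\to0$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

Since $\mathbb E|Z+t|\ge\mathbb E|Z|=2\varphi(0)$ for all $t$, every ladder satisfies

$$
\lambda(h,\ell)\ge\frac{2\varphi(0)}{u+v},\qquad\text{with equality if }u=v.\tag{14}
$$

Together with $u+v\le B+S$ and $\bar h-\bar\ell\ge\delta$, this gives the stated bound on $\Gamma$.

Now consider any sequence of rules and equilibria with $\Lambda=O(\sqrt I)$. We extract a ladder from each equilibrium.

*Step 1: Extreme types bound all prices.* Selling is never profitable at $p=1$, and buying is never profitable at $p=0$. So we can define $H_k$ and $L_j$ by

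$$
U(1,b_k,s)=b_k(1-H_k),\qquad U(0,b,s_j)=s_j(L_j-\theta).
$$

There are finitely many classes, so Lemma 1 shows that all these numbers tend to $\pi$.

Suppose a user of class $k$ submits an optimal active buy order at price $y$. The slope of $U$ is at most $b_k$, so

$$
b_k(p-H_k)\le U=x(p-y)\le b_k(p-y).
$$

Hence $y\le H_k$. In the same way, the active sell orders of class $j$ have prices of at least $L_j$. Put $H=\max_kH_k$ and $L=\min_jL_j$. By crossing, almost surely every executed price lies in $[L,H]$.

*Step 2: Extreme types determine all volumes.* Only types with $p\ge L$ buy, and only types with $p\le H-\theta$ sell. Thus

$$
M\le\min\{X,Y\},\qquad X\triangleq X(L),\quad Y\triangleq Y(H).\tag{15}
$$

For large $I$ we have $H-\theta<L$. The types in between do not trade, so $U_0=0$. It follows that

$$
\int_0^1x^+dp=b_k(1-H_k),\qquad\int_0^1x^-dp=s_j(L_j-\theta).\tag{16}
$$

These integrals are at most $b_k(1-L)$ and $s_j(H-\theta)$, respectively. So all the $H_k$ and $L_j$ lie in $[L,H]$.

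Let $\varepsilon=H-L$. If $\varepsilon=0$, then (15) and (16) force $X=M=Y$ almost surely, which is impossible. So we may define $h_k=(H_k-L)/\varepsilon$ and $\ell_j=(L_j-L)/\varepsilon$. By (16),

$$
\mathbb EM=IB(1-L-\varepsilon\bar h)=IS(L+\varepsilon\bar\ell-\theta).\tag{17}
$$

Since $1/B+1/S=(1-\theta)/V$, this implies

$$
(1-\theta)(IV-\mathbb EM)=IV\varepsilon(\bar h-\bar\ell).\tag{18}
$$

*Step 3: $(h,\ell)$ is a ladder.* Fix $y\in[L,H)$, and put

$$
A=\sum_{H_k>y}\gamma_k>0,\qquad A'=\sum_{L_j>y}\gamma'_j<1.
$$

By Step 1, a unit sold by a class with $L_j>y$ must be bought by a class with $H_k>y$. Taking expectations and using (16) gives

$$
\sum_{H_k>y}\gamma_kB(1-H_k)\ge\sum_{L_j>y}\gamma'_jS(L_j-\theta).\tag{19}
$$

If $y\ge\pi$, the left side is strictly less than $AV$ and the right side is at least $A'V$. Hence $A>A'$.

If $y<\pi$, subtract (19) from the equality of the total volumes. This gives

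$$
(1-A)V\le\sum_{H_k\le y}\gamma_kB(1-H_k)\le\sum_{L_j\le y}\gamma'_jS(L_j-\theta)<(1-A')V.
$$

Again $A>A'$, so (5) holds.

*Step 4: The price range is wide.* By (17), $\mathbb E[X-M]=I\varepsilon u$ and $\mathbb E[Y-M]=I\varepsilon v$. Thus (15) and (4) give

$$
I\varepsilon(u+v)\ge\mathbb E|X-Y|=\mathbb E\big|\sigma\sqrt I\,Z+I\varepsilon(u-v)\big|+o(\sqrt I).
$$

That is, $F(\varepsilon\sqrt I/\sigma)\ge-o(1)$. The slope of $F$ has a positive lower bound that is common to all ladders. Hence $\varepsilon\sqrt I/\sigma\ge\lambda(h,\ell)-o(1)$. Finally, (3) and (18) yield

$$
\Lambda\ge\tfrac12IV\varepsilon(\bar h-\bar\ell)\ge(\Gamma-o(1))\sqrt I.\qquad∎
$$

## Appendix D: Proof of the Upper Bound in Theorem 2

Fix a ladder, a number $\lambda'>\lambda(h,\ell)$, and $\eta\in(0,1/2)$. Let $I$ be large in terms of these choices.

*Step 1: Price distributions.* Let $\mathcal Z$ be the set of all levels $h_k$ and $\ell_j$. By (5), it contains $0$ and $1$. We choose distributions $\nu_k$ on $\mathcal Z\cap[0,h_k]$ and $\nu'_j$ on $\mathcal Z\cap[\ell_j,1]$, each with full support, such that

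$$
D(z)\triangleq\sum_k\gamma_k\nu_k((z,1])-\sum_j\gamma'_j\nu'_j((z,1])\in[\eta\delta/2,\,2\eta]\quad\text{for all }z\in[0,1).\tag{20}
$$

To obtain them, mix the following three choices with weights $1-\eta-\eta\delta/2$, $\eta$ and $\eta\delta/2$.

- By the stochastic dominance in (5), couple $k\sim\gamma$ and $j\sim\gamma'$ so that $h_k\ge\ell_j$. Let $\nu_k$ be the conditional law of $\ell_j$ given $k$, and let $\nu'_j$ be the point mass at $\ell_j$. Then $D=0$.
- Take the point masses at $h_k$ and $\ell_j$. Then $\delta\le D\le1$.
- Take the uniform distributions on the allowed levels. Then $|D|\le1$.

*Step 2: Menu.* Put $\varepsilon=\lambda'\sigma/\sqrt I$, $y(z)=L+\varepsilon z$ and $H=y(1)$. Choose $L$ so that

$$
B(1-y(\bar h))=S(y(\bar\ell)-\theta).\tag{21}
$$

Then $L=\pi+O(\varepsilon)$.

For buying class $k$, let $0=z_0<\dots<z_t=h_k$ be the support of $\nu_k$. Cut $[L,1]$ at $L=c_0<\dots<c_{t+1}=1$, where $c_{i+1}-c_i=(1-L)\nu_k(z_i)$. Offer the buy order with quantity $b_k$ and price $y(z_i)$, and prescribe it to the types $p\in[c_i,c_{i+1})$ of this class, with the last interval closed. Give it a target fill rate $\xi_i$, defined by

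$$
\xi_t=1,\qquad\xi_{i-1}\big(c_i-y(z_{i-1})\big)=\xi_i\big(c_i-y(z_i)\big).
$$

For $i\ge1$, $c_i-L$ is bounded away from zero. So the rates increase in $i$, and all equal $1-O(\varepsilon)$. Consider

$$
w_k(p)=\max\Big\{0,\ \max_i\xi_i\big(p-y(z_i)\big)\Big\}.
$$

The lines in this maximum have increasing slopes, and consecutive lines meet at the cut points. Hence $w_k$ vanishes below $L$ and equals line $i$ on $[c_i,c_{i+1}]$. In particular,

$$
\sum_i\xi_i(c_{i+1}-c_i)=w_k(1)=1-y(h_k).\tag{22}
$$

Build the sellers' menus by the symmetry of (1). Their levels run from $1$ down to $\ell_j$ as $p$ runs from $H-\theta$ down to $0$. The analogue of (22) has right side $y(\ell_j)-\theta$. All remaining types submit null orders, and the rule treats any order outside the menu as null.

*Step 3: Allocation.* For a non-null menu order $o$, let $N_o$ be the total quantity of its copies. Let $\bar N_o=\Theta(I)$ be its mean under the prescribed strategy, and put $\rho_o=(1-\xi_o)\bar N_o$. Let $X$ and $Y$ be the total quantities ordered by buyers and sellers. Under the prescribed strategy they equal $X(L)$ and $Y(H)$.

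By (22), the $\rho_o$ sum to $I\varepsilon u$ over buy orders and to $I\varepsilon v$ over sell orders. By (21), $\mathbb E[X-Y]=I\varepsilon(u-v)$.

Let $\mathcal E$ be the event that $|N_o-\bar N_o|\le I^{2/3}$ for all $o$. Hoeffding's inequality verifies the hypothesis of Lemma 2. We trade only on the resulting event $\mathcal O$. This event is independent of each single order, so $\mathbb E[N_o\mid\mathcal O]=\bar N_o$. We may therefore define

$$
\zeta\triangleq I\varepsilon u-\mathbb E[(X-Y)^+\mid\mathcal O]=I\varepsilon v-\mathbb E[(Y-X)^+\mid\mathcal O].
$$

Adding the two expressions and using (4) gives $2\zeta=(F(\lambda')+o(1))\sigma\sqrt I>0$.

On $\mathcal O$, leave unfilled the amount

$$
\frac{\rho_o}{I\varepsilon u}\big((X-Y)^++\zeta\big)\ \text{ for a buy order }o,\qquad\frac{\rho_o}{I\varepsilon v}\big((Y-X)^++\zeta\big)\ \text{ for a sell order }o.
$$

Share this amount equally among the copies of $o$, and execute the rest. The unfilled amounts are $O(I^{2/3})$, hence smaller than $N_o$. Both sides execute $\min\{X,Y\}-\zeta$.

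For $z\in[0,1)$, the volume bought at prices above $y(z)$ exceeds the volume sold at prices above $y(z)$ by $IVD(z)+O(I^{2/3})$. By (20), crossing holds and

$$
G\le\varepsilon\big(2\eta IV+O(I^{2/3})\big).\tag{23}
$$

Given $\mathcal O$, the mean unfilled amount of $o$ is exactly $\rho_o$. By symmetry among the users, the conditional mean fill rate of $o$ is exactly $\xi_o$.

*Step 4: Incentives.* Every menu order faces the same opening probability $\omega$, so we compare payoffs conditional on $\mathcal O$. Among the buy orders of size $b_k$ and the null order, a user of class $k$ can obtain at best $b_kw_k(p)$. Let $\xi=1-O(\varepsilon)$ be the smallest rate in the menu. For large $I$, other sizes do not help:

- An order of size $b'<b_k$ yields at most $b'(p-L)^+\le b_k\xi(p-L)^+\le b_kw_k(p)$.
- An order of size $b'>b_k$ yields at most $pb_k-L\xi b'\le b_k(p-H)\le b_kw_k(p)$, because $L,H\to\pi>0$.

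The argument for sellers is symmetric. Buying is profitable only if $p>L$, selling is profitable only if $p<H-\theta$, and $H-\theta<L$. So the prescribed strategy is an equilibrium, with $U_0=0$.

*Step 5: Loss.* By (22), $\mathbb EM=\omega IB(1-y(\bar h))$. By (21), identity (18) therefore holds up to $O(1/I)$. With (3) and (23), we obtain

$$
\Lambda\le\frac{V\sigma\lambda'}2\big(\bar h-\bar\ell+2\eta+o(1)\big)\sqrt I.
$$

Let $I\to\infty$, then $\eta\to0$ and $\lambda'\downarrow\lambda(h,\ell)$. Taking the infimum over ladders gives $\limsup\Lambda^*(I)/\sqrt I\le\Gamma$. ∎

## Appendix E: Proof of Theorem 3

By the symmetry of (1), it suffices to treat $s$. Put $\varepsilon=K\sqrt{(\log I)/I}$, and set the cap $c=\bar s-C\varepsilon$. The constants $C$ and $K$, and a price $y$ near $\pi$, are chosen below. The menu consists of the following orders and the null order. All other orders are treated as null.

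| Order | Role | Price | Quantity | Target fill rate |
|---|---|---|---|---|
| Regular | buy | $y$ | at most $q_{\max}$ | $1$ |
| Regular | sell | $y$ | at most $c$ | $1$ |
| Discount | sell | $y-\varepsilon$ | at most $q_{\max}$ | $1$ |
| Standby | buy | $y-\varepsilon$ | exactly $q_{\min}$ | $1/2$ |

*Step 1: Best responses at the target rates.* For large $I$ we have $\varepsilon<\theta$, so no type can profit in both roles. By (1), trading beyond one's lot is unprofitable.

A buyer compares $0$, $b(p-y)$ and $\frac12q_{\min}(p-y+\varepsilon)$. He chooses the standby order when

$$
y-\varepsilon<p<y+\frac{\varepsilon q_{\min}}{2b-q_{\min}}.
$$

So the total standby quantity $N$ has mean $\bar N\in[q_{\min}\varepsilon I,\,2q_{\min}\varepsilon I]$.

A seller compares $0$, $\min\{s,c\}(y-\theta-p)$ and $s(y-\varepsilon-\theta-p)$. He chooses the discount order when $s>c$ and $(s-c)(y-\theta-p)>s\varepsilon$. If $C>8q_{\max}/(\pi-\theta)$ and $|y-\pi|\le(\pi-\theta)/4$, this includes every type with

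$$
s\ge c+C\varepsilon/2\quad\text{and}\quad p\le(\pi-\theta)/2.
$$

By the lower bound on the density, we can fix $C$ so large that these types have probability at least $2\varepsilon$. The total discount quantity $N'$ then has mean at least $\bar N$.

*Step 2: Balance in expectation.* Let $T$ be the total quantity of all sell orders minus that of the regular buy orders. The function $y\mapsto\mathbb ET-\bar N/2$ is continuous. Uniformly for $y$ near $\pi$, it equals $I[(B+S)(y-\pi)+O(\varepsilon)]$. We can therefore choose $y=\pi+O(\varepsilon)$ with $\mathbb ET=\bar N/2$.

*Step 3: Allocation.* Let $\mathcal E$ be the event that each of $N$, $N'$ and $T$ is within $\bar N/4$ of its mean. Each is a sum of independent terms bounded in absolute value by $q_{\max}$, and $\bar N\ge q_{\min}K\sqrt{I\log I}$. For a sufficiently large constant $K$, Hoeffding's inequality verifies the hypothesis of Lemma 2.

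We trade only on the resulting event $\mathcal O$. On it, fill all regular and discount orders, and let the standby orders share $T$ equally. On $\mathcal E$ we have

$$
0<T\le\tfrac34\bar N\le\min\{N,N'\}.
$$

So the standby orders can take $T$ units, and these units can be paired with discount sales. Every other purchase is at the higher price $y$, so crossing holds.

The event $\mathcal O$ is independent of each single order. Hence the conditional mean fill rate of a standby order is $\mathbb ET/\bar N=1/2$. Its payoff is linear in the executed quantity, because $q_{\min}\le b$. All expected payoffs are thus $\omega$ times those in Step 1, and the strategy of Step 1 is an equilibrium.

*Step 4: Loss.* On $\mathcal O$, every buyer and every seller with $s\le c$ can trade his whole lot at $y$. A seller with $s>c$ can do so at $y-\varepsilon$. Therefore

$$
\mathbb EU\ge\omega\Big[\tfrac12B(1-y)^2+\tfrac12S(y-\theta)^2-q_{\max}\,\varepsilon\Pr\{s>c\}\Big].
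$$

The sum of the first two terms is minimized at $y=\pi$, where it equals $\mathbb EU^*$. The upper bound on the density gives $\Pr\{s>c\}=O(\varepsilon)$. Thus $\Lambda=O(I\varepsilon^2)+O(1/I)=O(\log I)$. ∎

## Appendix F: Proof of Corollary 1

If $B=S$, then $V/B=(1-\theta)/2$ and $\Gamma_{\rm sep}=(1-\theta)\sigma\varphi(0)/2$. For a ladder with $d=\bar h-\bar\ell$, we have $u+v=B(1+d)$. By (14),

$$
\frac{V\sigma}2\,d\,\lambda(h,\ell)\ge\Gamma_{\rm sep}\frac d{1+d}\ge\Gamma_{\rm sep}\frac\delta{1+\delta}.
$$

This proves the first claim. Both inequalities are equalities if $\bar h+\bar\ell=1$ and $d=\delta$.

For uniform lots, put $\tau=n(n+1)/2$. Then $\gamma_k=\gamma'_k=k/\tau$ and $\delta=1/\tau$. Every integer from $0$ to $\tau$ is the sum of a subset of $\{1,\dots,n\}$. Define $h$ as follows.

- If $\tau$ is odd, let $h$ be the indicator of a subset with sum $(\tau+1)/2$.
- If $\tau$ is even, take a subset with sum $\tau/2$ that omits $1$, passing to the complement if necessary. Let $h=1$ on this subset, $h_1=1/2$, and $h=0$ elsewhere.

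In both cases, set $\ell=1-h$. The two sides of (5) differ by exactly $1/\tau$ for every $z\in[0,1)$. So $(h,\ell)$ is a ladder with $d=\delta$ and $\bar h+\bar\ell=1$. Hence $\Gamma=\Gamma_{\rm sep}/(1+\tau)$, and Theorems 1 and 2 give the limit. ∎
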